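# Risk Aversion of Robust Value Functions in Complete and Incomplete Market Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the value function $U$ of a robust utility maximization problem inherits from the utility function $u$. We assume that $u$ is twice continuously differentiable with $u''<0$ and satisfies the Inada conditions, and that the priors are equivalent. Claims are bounded, which is no restriction under the usual compactness condition. For a single prior, bounds $0<c_1\le R\le c_2$ on the relative risk aversion are known to pass from $u$ to $U$. For a set of priors the upper bound is lost, even in a complete market. There, for $c_1<c_2$, the best bound is
$$c_2\,\frac{(c_1+c_2-2)^2}{4(c_1-1)(c_2-1)}\qquad\text{if }1\notin[c_1,c_2],$$
and no finite bound exists otherwise. More generally, we find the exact bounds on the risk tolerance of $U$ in complete markets for each $u$ and each level of wealth. In incomplete markets, $U$ can have a kink at any prescribed point unless $u$ is a power, logarithmic or exponential function. Up to pointwise limits, we also characterize all value functions of $u$ and all expenditure functions that arise in complete markets.

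**Keywords:** robust utility maximization, value function, risk aversion, risk tolerance, expenditure minimization

**JEL Classification:** D81, G11

**AMS Subject Classification:** 91B16, 91G10, 49N15

## 1 Introduction

An investor who is going to trade optimally judges a risk that is resolved today by her value function. How risk averse can this function be, given her utility function $u$?

For the preferences of Gilboa and Schmeidler [5], with a set $\mathcal Q$ of priors and a set $\mathcal P$ of pricing measures, the value function is
$$U(x)=\sup\Big\{\inf_{Q\in\mathcal Q}E_Q\,u(X)\;:\;\sup_{P\in\mathcal P}E_PX\le x\Big\}.\tag{1}$$
In 2005, Gundel [6] reduced the robust problem at a given level of wealth to a standard problem under a pair $(P^*,Q^*)$ that minimizes a divergence. This pair may change with wealth, so $U$ need not be the value function of any one standard problem. Two exceptions appear in [6]. The pair is independent of wealth for power, logarithmic and exponential utility. It is also independent of wealth in a complete market that has a least favorable measure in the sense of Schied [12].

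The duality theory has since been extended in [1, 3, 13, 14], and [13] shows by example that $U$ need not be differentiable. We know of no earlier bounds on the risk aversion of $U$ for general $u$ and $\mathcal Q$.

For a single prior, such bounds were proved in 2006 by Kramkov and Sîrbu [8]. Suppose that the relative risk aversion $R=-xu''/u'$ lies between positive constants $c_1<c_2$. Under a sigma-boundedness condition on prices, they show that $U$ is twice differentiable and that its relative risk aversion lies between the same constants. Mostovyi, Sîrbu and Zariphopoulou [9] study the inheritance of properties of higher order, again for a single prior.

We show that the lower bound $c_1$ survives model uncertainty and that the upper bound does not. The best upper bounds are as follows.

| | single prior | set of priors |
|---|---|---|
| complete market | $c_2$ | $c_2\dfrac{(c_1+c_2-2)^2}{4(c_1-1)(c_2-1)}$ if $1\notin[c_1,c_2]$; none otherwise |
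| incomplete market | $c_2$ | none |

Thus an investor whose relative risk aversion lies between $2$ and $10$ can have a value function with relative risk aversion $27$ in a complete market. Three states and an arbitrarily small doubt about the probability of one coin toss are enough. Near logarithmic utility there is no bound, however short the interval $[c_1,c_2]$ is. We do not assume that $U$ is twice differentiable; the bounds are meant in the comparative sense of Pratt [10].

The method is suggested by the reverse utility function $\hat u(y)=-u^{-1}(-y)$ of [6], which exchanges wealth with utility and $\mathcal P$ with $\mathcal Q$. In an incomplete market, we know the price of every increasing affine function of the optimal claim. Under model uncertainty, we know the robust expectation of every increasing affine function of its utility. Each fact gives a two-dimensional space of perturbations of the optimal claim. Testing $U$ by perturbations, and the quadratic problem that results, are ideas from [8]. We show that in the worst model these two dimensions are all that is available, which gives exact bounds for each $u$. The two spaces have a common direction only for power, logarithmic and exponential utility.

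The paper proceeds as follows. Section 2 gives the setting and a reduction to finite models. Section 3 contains the exact bounds on the risk tolerance. For a single prior, these refine the bounds of [8] to the best ones for each individual $u$. In Section 4 we compute the constant in the table and its analogue for absolute risk aversion. Section 5 constructs kinks in incomplete markets and describes all pointwise limits of value functions. Section 6 gives a diffusion example, and Section 7 describes all pointwise limits of expenditure functions in complete markets.

## 2 Preliminaries

Let $D$ be $(0,\infty)$ or $\mathbb R$. A *utility function* is a function $u\in C^2(D)$ with $u''<0$ and $u'(D)=(0,\infty)$. Its conjugate $v(\lambda):=\sup_z(u(z)-\lambda z)$ is finite for $\lambda>0$. Its *risk tolerance* is $T=T_u:=-u'/u''$. We call $u$ *HARA* if $T$ is affine. Up to an affine change of $u$, this means here a power or the logarithm on $(0,\infty)$, or an exponential on $\mathbb R$.

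A *model* consists of two nonempty convex sets $\mathcal P$, $\mathcal Q$ of mutually equivalent probability measures on a space $(\Omega,\mathcal F)$. It is

- *complete* if $\mathcal P$ is a singleton;
- *classical* if both $\mathcal P$ and $\mathcal Q$ are singletons;
- *finite* if $\Omega$ is finite, all measures are strictly positive, and $\mathcal Q$ is compact.

Our bounds hold for any $\mathcal P$. In all our examples, $\mathcal P$ is the set of all equivalent martingale measures of a market.

Let $\mathcal X$ be the set of random variables with values in some compact subset of $D$. Put
$$\pi(X):=\sup_{P\in\mathcal P}E_PX,\qquad \rho(Y):=\inf_{Q\in\mathcal Q}E_QY.$$
The *value function* is given by (1) for $x\in D$, with $X$ ranging over $\mathcal X$. We only consider models in which it is finite. It is then concave, continuous and nondecreasing.

**Remark 1** Suppose that the densities of $\mathcal Q$ form a weakly compact subset of $L^1(Q_0)$ for some $Q_0\in\mathcal Q$, as in [6], Theorem 3. Then $U$ does not change if we admit all claims $X\ge0$ when $D=(0,\infty)$, or all claims bounded from below when $D=\mathbb R$. Indeed, $X_n:=(X+\delta)\wedge n$ belongs to $\mathcal X$ for $\delta>0$. Dini's argument gives $\rho(u(X_n))\uparrow\rho(u(X+\delta))$, and $U$ is continuous. In a complete model we may also admit $P$-integrable claims that are unbounded from below, by passing first to $X\vee(-n)$.

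**Definition 1** *Let $\vartheta>0$ be continuous on an open interval, and let $\phi$ satisfy $\phi'>0$ and $-\phi'/\phi''=\vartheta$ there. For a concave nondecreasing function $W$, we write $T_W\le\vartheta$ on this interval if $W\circ\phi^{-1}$ is concave, and $T_W\ge\vartheta$ if $W\circ\phi^{-1}$ is convex.*

If $W$ is $C^2$, then $(W\circ\phi^{-1})''$ has the sign of $W''+W'/\vartheta$, so the notation has its usual meaning. Both relations are preserved under pointwise limits. If $T_W\ge\vartheta$, then the right derivative satisfies
$$0\le W'(x)-W'(y)\le W'(x)\big(1-\phi'(y)/\phi'(x)\big)\qquad(x<y).$$
In that case $W$ has a locally Lipschitz derivative.

**Lemma 1** *Every value function lies in the pointwise closure of the value functions of finite models. If $\mathcal P$ or $\mathcal Q$ is a singleton, the finite models can be chosen with the same property.*

*Proof* Let $U_{\mathcal G}$ be the value function of the model restricted to a finite partition $\mathcal G$ into non-null sets. Each $X\in\mathcal X$ is a uniform limit from below of simple claims in $\mathcal X$. Hence $U_{\mathcal G}\uparrow U$ along refinements.

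On a fixed $\mathcal G$, choose $P_0\in\mathcal P$ and $Q_0\in\mathcal Q$, and replace $\mathcal Q$ by $(1-\varepsilon)\overline{\mathcal Q}+\varepsilon Q_0$. This model is finite, and its value function satisfies
$$U_{\mathcal G}(x)\le U^\varepsilon(x)\le(1-\varepsilon)U_{\mathcal G}(x)+\varepsilon\big(E_{Q_0}v(dP_0/dQ_0)+x\big),$$
with the density taken on $\mathcal G$. Now let $\varepsilon\to0$. $\square$

The next lemma is a finite-state form of the duality in [6].

**Lemma 2** *In a finite model, for each $x\in D$ there are $X\in\mathcal X$, $Q\in\mathcal Q$, a strictly positive $P\in\overline{\mathcal P}$ and $\lambda>0$ such that*
$$u'(X)\,Q=\lambda P,\qquad E_PX=\pi(X)=x,\qquad E_Qu(X)=\rho(u(X))=U(x).\tag{2}$$

*Proof* Fix $P_0\in\mathcal P$ and $Q_0\in\mathcal Q$. If $\pi(X)\le x$, then
$$\rho(u(X))\le x+E_{Q_0}[u(X)-X\,dP_0/dQ_0],$$
which tends to $-\infty$ as $\|X\|\to\infty$. So there is a maximizer with values in $\overline D$, where $u(0):=u(0+)$ if $D=(0,\infty)$.

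In the latter case the maximizer has no zero. This is clear if $u(0)=-\infty$. Otherwise, passing to $(1-s)X+sx$ would gain a fixed positive multiple of $u(sx)-u(0)$ and lose only $O(s)$, uniformly in $Q$, while $u'(0+)=\infty$.

The Kuhn–Tucker theorem ([11], Section 28) now gives $u'(X)Q=\lambda P$ and $\lambda(\pi(X)-x)=0$. Here $\lambda\ge0$, the measure $Q$ attains $\rho(u(X))$, and $P\in\overline{\mathcal P}$ attains $\pi(X)$. Since $u'(X)Q$ is strictly positive, so are $\lambda$ and $P$. $\square$

In a finite classical model $(P,Q)$, any claim with $u'(X)Q=\lambda P$ is optimal at its price $x$. Differentiating $x=E_P(u')^{-1}(\lambda\,dP/dQ)$ in $\lambda$ shows that the value function $U_{P,Q}$ is $C^2$, with
$$U_{P,Q}'(x)=\lambda,\qquad T_{U_{P,Q}}(x)=E_PT(X).\tag{3}$$
This is Wilson's [16] aggregation rule for risk tolerance.

Let $M(x)$ be the set of finitely supported probability measures on $D$ with mean $x$. Each $\mu\in M(x)$ defines a classical model on its support, with $P=\mu$ and $Q=Q_\mu$ proportional to $\mu/u'$. The optimal claim at $x$ is the identity, and the value function $U_\mu$ satisfies
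$$\frac1{U_\mu'(x)}=\int\frac1{u'}\,d\mu,\qquad \frac{U_\mu(x)}{U_\mu'(x)}=\int\frac u{u'}\,d\mu,\qquad T_{U_\mu}(x)=\int T\,d\mu.\tag{4}$$

## 3 Bounds on the Risk Tolerance

Consider the two spaces of functions on $D$
$$\mathcal L:=\{\alpha+\beta z:\alpha,\beta\in\mathbb R\},\qquad \hat{\mathcal L}:=\Big\{\frac{a+bu(z)}{u'(z)}:a,b\in\mathbb R\Big\}.$$
They consist of the infinitesimal changes of a payoff $z$ that are affine in wealth and in utility, respectively. For a finitely supported measure $\mu\ge0$, define
$$t(\mu):=\max_{\xi\in\mathcal L}\int\Big(2\xi-\frac{\xi^2}T\Big)d\mu,\qquad \hat t(\mu):=\max_{\xi\in\hat{\mathcal L}}\int\Big(2\xi-\frac{\xi^2}T\Big)d\mu.$$
For $\mu\ne0$ both numbers are positive. Optimizing over multiples of $\xi$ gives
$$\frac1{\hat t(\mu)}=\min\Big\{\int\frac{\xi^2}T\,d\mu:\ \xi\in\hat{\mathcal L},\ \int\xi\,d\mu=1\Big\},\tag{5}$$
and likewise for $t$ and $\mathcal L$. Finally, put
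$$\tau(x):=\inf_{\mu\in M(x)}t(\mu),\qquad\hat\tau(x):=\inf_{\mu\in M(x)}\hat t(\mu),\qquad\bar\tau(x):=\sup_{\mu\in M(x)}\int T\,d\mu.$$
Since $t$ and $\hat t$ are convex in $\mu$, the functions $\tau$ and $\hat\tau$ are convex. They lie between $0$ and $T$, so they are continuous. The function $\bar\tau$ is the concave envelope of $T$. It is either finite and continuous or identically $+\infty$.

**Lemma 3** *Let $M$ be a convex set of finitely supported nonnegative measures on $D$, one of which has at least two atoms. Then*
$$\inf_{\mu\in M}\hat t(\mu)=\max_{\xi\in\hat{\mathcal L}}\ \inf_{\mu\in M}\int\Big(2\xi-\frac{\xi^2}T\Big)d\mu.$$
*In particular, with $\operatorname{conv}$ denoting the convex envelope on $D$,*
$$\hat\tau(x)=\max_{\xi\in\hat{\mathcal L}}\ \operatorname{conv}\big(2\xi-\xi^2/T\big)(x).\tag{6}$$
*The same holds for $t$, $\tau$ and $\mathcal L$.*

*Proof* Let $m$ be the left-hand side, and let $C_\mu$ be the closed set of those $\xi$ with $\int(2\xi-\xi^2/T)\,d\mu\ge m$. It suffices to show that the sets $C_\mu$ have a common point.

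Let $\mu_0\in M$ have at least two atoms. A nonzero $\xi$ has at most one zero, so the integral against $\mu_0$ tends to $-\infty$ as $\xi\to\infty$. Hence $C_{\mu_0}$ is compact. For $\mu_1,\dots,\mu_n\in M$, the minimax theorem [15] on the compact convex hull of $\mu_0,\dots,\mu_n$ gives
$$\sup_\xi\min_{0\le i\le n}\int(2\xi-\xi^2/T)\,d\mu_i\ge m.$$
The supremum is attained because of the term $i=0$. So the sets have the finite intersection property. $\square$

**Theorem 1**

*(i) If $\bar\tau$ is finite, then $T_U\le\bar\tau$ in every model.*

*(ii) In every complete model, $T_U\ge\hat\tau$ on each open interval on which $\hat\tau>0$. In every model with a single prior, the same holds with $\tau$ in place of $\hat\tau$.*

*(iii) None of these bounds can be improved at any point. More precisely, let $x\in D$ and $\mu\in M(x)$. There are a classical model, a complete model and a model with a single prior, all finite, whose value functions are $C^2$ near $x$ and have $T_U(x)$ equal to $\int T\,d\mu$, $\hat t(\mu)$ and $t(\mu)$, respectively.*

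**Remark 2** We have $2\xi-\xi^2/T=T-(T-\xi)^2/T$. Thus $\hat t(\mu)$ is the classical risk tolerance $\int T\,d\mu$ minus the squared distance from $T$ to $\hat{\mathcal L}$ in $L^2(\mu/T)$.

*Proof* By Lemma 1, it suffices to prove (i) and (ii) for finite models. Fix $x$, take $X,P,Q,\lambda$ from Lemma 2, and let $\mu\in M(x)$ be the law of $X$ under $P$.

(i) We have $U\le U_{P,Q}$, with equality at $x$. By (3), $U$ is therefore an infimum of $C^2$ functions with risk tolerance at most $\bar\tau$. An infimum of concave functions of $\phi$ is a concave function of $\phi$.

(ii) *First step.* Let the model be complete. Take $\xi=(a+bu)/u'$ attaining (5), and for small $|s|$ define
$$X_s:=u^{-1}\big((1+sb)u(X)+sa\big).$$
Since $(u^{-1})''\circ u=1/(Tu'^2)$, the first two derivatives of $X_s$ at $s=0$ are $\xi(X)$ and $\xi(X)^2/T(X)$. So the price $c(s):=E_PX_s$ satisfies
$$c(0)=x,\qquad c'(0)=1,\qquad c''(0)=1/\hat t(\mu).$$
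By (2), $a+bU(x)=E_Q[u'(X)\xi(X)]=\lambda$. As $1+sb>0$, the robust utility of $X_s$ is exactly
$$w(s)=(1+sb)U(x)+sa=U(x)+\lambda s.$$
Hence $\psi:=w\circ c^{-1}$ is a $C^2$ function near $x$ with
$$\psi\le U,\qquad\psi(x)=U(x),\qquad\psi'(x)=\lambda,\qquad\psi''(x)=-\lambda/\hat t(\mu).\tag{7}$$

For a single prior, take $\xi\in\mathcal L$ attaining the analogue of (5), and put $X_s:=X+s\xi(X)$. For small $|s|$ this is an increasing affine function of $X$, so $\pi(X_s)=x+s\xi(x)=x+s$. By (2), the function $\psi(x+s):=E_Qu(X_s)$ satisfies (7) with $t(\mu)$ in place of $\hat t(\mu)$.

*Second step.* Let $\vartheta$ be $\hat\tau$ or $\tau$, according to the case, and take $\phi$ as in Definition 1. By (7), $\psi''(x)+\psi'(x)/\vartheta(x)\ge0$. So the continuous function $f:=U\circ\phi^{-1}$ is touched from below at each point by a $C^2$ function whose second derivative is nonnegative at that point.

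Such a function is convex. Otherwise, for some $\delta>0$, the function $f(r)+\delta r^2$ minus an affine function would have an interior local maximum. The touching function, modified in the same way, would have a local maximum with second derivative at least $2\delta$.

(iii) The classical case is (4), and the case $\mu=\delta_x$ is trivial. So let $\mu$ have at least two atoms, and let $\Omega$ be its support. Put $\lambda:=U_\mu'(x)$ and $w:=U_\mu(x)=E_{Q_\mu}u$.

For the complete model, take $\mathcal P:=\{\mu\}$ and
$$\mathcal Q:=\{Q:\ Q\ge\tfrac12Q_\mu,\ E_Qu=w\}.$$
Near $(s,r)=(w,1)$, define
$$\Phi(s,r):=\int u^{-1}\big(s+r(u(z)-w)\big)\,\mu(dz).$$
Then $\Phi_r(w,1)=0$ by (4), and $\Phi_{rr}>0$. The implicit function theorem gives a $C^1$ function $r(s)$ with $r(w)=1$ and $\Phi_r(s,r(s))=0$. The function $e(s):=\Phi(s,r(s))$ has derivative $\Phi_s(s,r(s))>0$ and is therefore $C^2$.

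The claim $X_s:=u^{-1}(s+r(s)(u-w))$ costs $e(s)$ and has expected utility $s$ under every $Q\in\mathcal Q$. It is optimal under the single prior $Q_s$ proportional to $\mu/u'(X_s)$. The equation $\Phi_r=0$ says that $E_{Q_s}u=w$, so $Q_s\in\mathcal Q$ for $s$ near $w$. Hence $U=e^{-1}$ near $x$. Moreover, $e'(w)=1/\lambda$ and
$$e''(w)=\Phi_{ss}-\frac{\Phi_{sr}^2}{\Phi_{rr}}=\min_{k\in\mathbb R}\int\frac{\xi_k^2}T\,d\mu,\qquad\xi_k:=\frac{1+k(u-w)}{u'}.$$
The functions $\lambda\xi_k$ are exactly the competitors in (5). Thus $T_U(x)=e'(w)^2/e''(w)=\hat t(\mu)$.

For a single prior, take $\mathcal Q:=\{Q_\mu\}$ and the one-period market with one asset of price $x$ and payoff $z$. Then $\mathcal P$ consists of all strictly positive measures with mean $x$. Put
$$\Psi(s,r):=E_{Q_\mu}u\big(s+r(z-x)\big).$$
Since $\Psi_r(x,1)=0$ and $\Psi_{rr}<0$, we can again solve $\Psi_r(s,r(s))=0$ with $r(x)=1$. The claim $X_s:=s+r(s)(z-x)$ costs $s$, and the measure proportional to $u'(X_s)Q_\mu$ lies in $\mathcal P$. Hence $U(s)=\Psi(s,r(s))$ near $x$. It follows that $U'(x)=\lambda$ and
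$$U''(x)=-\lambda\min_{k\in\mathbb R}\int\frac{(1+k(z-x))^2}{T(z)}\,\mu(dz)=-\frac\lambda{t(\mu)}.\qquad\square$$

## 4 Risk Aversion in a Complete Market Model

We treat relative risk aversion on $(0,\infty)$ and absolute risk aversion on $\mathbb R$ together. Put
$$\ell(z):=z,\ \ \sigma:=1\quad\text{if }D=(0,\infty);\qquad\qquad\ell(z):=1,\ \ \sigma:=0\quad\text{if }D=\mathbb R.$$
Let $R_W:=\ell/T_W$ and $R:=R_u$. The statement $R_U\le C$ means $T_U\ge\ell/C$ on $D$, and similarly for $R_U\ge C$. The function $h:=\ell u'$ satisfies
$$h'=(\sigma-R)\,u'.\tag{8}$$

Our examples are built from a coin toss. Let $(P_i,Q_i)$, $i=0,1$, be classical models on disjoint spaces, with value functions $U_i$. A coin selects one of them, and the investor is unsure only about the probability of the coin:
$$\mathcal Q_\varepsilon:=\{qQ_0+(1-q)Q_1:\ |q-\tfrac12|\le\varepsilon\},\qquad0<\varepsilon<\tfrac12.\tag{9}$$

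**Lemma 4** *Assume that $U_i\in C^2$, $U_i'>0>U_i''$, and $U_0(x_0)=U_1(x_1)$. Put*
$$\lambda_i:=U_i'(x_i),\qquad h_i:=\lambda_i\ell(x_i),\qquad k_i:=\lambda_iT_{U_i}(x_i),\qquad p_i:=\frac{\lambda_i}{\lambda_0+\lambda_1}.$$
*In the complete model with $P=p_0P_0+p_1P_1$ and priors $\mathcal Q_\varepsilon$, the value function is $C^2$ near $x:=p_0x_0+p_1x_1$, and*
$$R_U(x)=\frac{h_0+h_1}4\Big(\frac1{k_0}+\frac1{k_1}\Big).\tag{10}$$

*Proof* The value at wealth $y$ is the supremum of $\min_q\,[qU_0(y_0)+(1-q)U_1(y_1)]$ over $p_0y_0+p_1y_1\le y$. Put $w:=U_i(x_i)$, $e_i:=U_i^{-1}$ and $e:=p_0e_0+p_1e_1$.

The allocation $y_i=e_i(s)$ costs $e(s)$ and yields $s$ for every $q$. It satisfies the first-order condition for $q(s):=p_0e_0'(s)/e'(s)$, and $q(w)=\frac12$. Hence $U=e^{-1}$ near $x$. With $\Lambda:=\lambda_0+\lambda_1$ we have
$$\ell(x)=\frac{h_0+h_1}\Lambda,\qquad e'(w)=\frac2\Lambda,\qquad e''(w)=\frac1\Lambda\Big(\frac1{k_0}+\frac1{k_1}\Big).$$
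Now use $R_U(x)=\ell(x)e''(w)/e'(w)^2$. $\square$

**Theorem 2** *Let $0<c_1<c_2<\infty$, and let $\mathcal U$ be the class of utility functions on $D$ with $c_1\le R\le c_2$.*

*(i) For $u\in\mathcal U$, we have $R_U\ge c_1$ in every model, and $R_U\le c_2$ in every model with a single prior.*

*(ii) Let $\sigma\notin[c_1,c_2]$. For $u\in\mathcal U$ and every complete model, $U$ has a locally Lipschitz derivative and*
$$R_U\le K:=c_2\,\frac{(c_1+c_2-2\sigma)^2}{4(c_1-\sigma)(c_2-\sigma)}.$$

*(iii) No smaller constant works in (ii), even for three-state models with priors of the form (9) and any fixed $\varepsilon$.*

*(iv) Let $D=(0,\infty)$ and $1\in[c_1,c_2]$. There is a $u\in\mathcal U$ such that, for every fixed $x>0$, the number $R_U(x)$ takes arbitrarily large values in finite complete models.*

**Remark 3** The second half of (i) recovers the bound of [8]. For absolute risk aversion, (ii) always applies and gives $K=(c_1+c_2)^2/(4c_1)$. In both cases $K/c_2$ is the constant of Kantorovich's inequality [7] for the numbers $|c_1-\sigma|$ and $|c_2-\sigma|$.

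*Proof* (i) Since $T\le\ell/c_1$ and $\ell$ is affine, $\bar\tau\le\ell/c_1$. The function $\xi=\ell/c_2\in\mathcal L$ satisfies $2\xi-\xi^2/T\ge\ell/c_2$, so $\tau\ge\ell/c_2$. Apply Theorem 1.

(ii) Put $d_i:=|c_i-\sigma|$, and note that $(\log h)'=(\sigma-R)/\ell$. If $c_2<\sigma=1$, then $h(0+)=0$. If $c_1>\sigma$, then $h(\infty)=0$. By (8), $u$ has a finite limit at this endpoint, and we normalize the limit to be $0$. Integrating (8) from the endpoint shows that $\eta:=|u|/h$ lies between $1/d_1$ and $1/d_2$.

Take
$$\xi:=\frac{b|u|}{u'}=b\ell\eta\in\hat{\mathcal L},\qquad b:=\frac{2d_1d_2}{c_2(d_1+d_2)}.$$
Then $|1-c_2b\eta|\le|d_1-d_2|/(d_1+d_2)$, and hence
$$\frac{2\xi-\xi^2/T}\ell=2b\eta-Rb^2\eta^2\ge\frac{1-(1-c_2b\eta)^2}{c_2}\ge\frac{4d_1d_2}{c_2(d_1+d_2)^2}=\frac1K.$$
Thus $\hat\tau\ge\ell/K$, and Theorem 1(ii) applies.

(iii) Let $S:=(0,1)$ if $c_2<\sigma$, and $S:=(1,\infty)$ if $c_1>\sigma$. Choose a continuous $R$ with values in $[c_1,c_2]$ that equals $c_2$ outside $S$ and equals $c_1$ at the points of $S$ with $|z-1|\ge\delta$. Let $u\in\mathcal U$ be the corresponding utility function, normalized as in (ii) and by $u'(1)=1$. By (8),
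$$1=h(1)=\int_S|R-\sigma|\,u'\,dz=d_1|u(1)|+O(\delta).\tag{11}$$

In Lemma 4, let model $0$ have one state and take $x_0=1$. Then $U_0=u$, $h_0=1$ and $k_0=1/c_2$.

For model $1$, take $z'\in S$ and $z''\in D\setminus\overline S$. Let $Q_1$ be the law on $\{z',z''\}$ with $E_{Q_1}u=u(1)$. Let $P_1$ be proportional to $u'Q_1$, with mean $x_1$. Then $U_1(x_1)=u(1)$, and (3) gives
$$h_1=E_{Q_1}h,\qquad k_1=E_{Q_1}[h/R].$$

Now send $z'$ and $z''$ to the two ends of $D$. At $z'$, both $u$ and $h$ tend to $0$, so $Q_1(z'')|u(z'')|\to|u(1)|$. At $z''$ we have $R=c_2$, $|u|\to\infty$ and, by (8), $h/|u|\to d_2$. Hence $h_1\to d_2|u(1)|$ and $k_1\to d_2|u(1)|/c_2$. Finally let $\delta\to0$. By (10) and (11),
$$R_U(x)\to\frac{c_2}4\Big(1+\frac{d_2}{d_1}\Big)\Big(1+\frac{d_1}{d_2}\Big)=K.$$

(iv) Choose $\kappa$ with $0<|\kappa|<1$ and $1+\kappa\in[c_1,c_2]$. Define $u\in\mathcal U$ by
$$R(z):=1+\frac\kappa{\max(1,\log z)}.$$
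After normalization, $h=(\log z)^{-\kappa}$ and $u=(\log z)^{1-\kappa}/(1-\kappa)$ for large $z$. By Theorem 1(iii), it suffices to show that $\hat\tau\equiv0$.

Suppose that $\hat\tau(x)>0$. By (6), there is $\xi=(a+bu)/u'$ such that $2\xi-\xi^2/T$ has an affine minorant $\alpha+\beta z$ that is positive at $x$. Since $2\xi-\xi^2/T\le T\le z/c_1$, we have $\alpha\le0$, and so $\beta>0$. Thus $\eta:=(a+bu)/h$ satisfies $2\eta-R\eta^2\ge\beta/2$ for large $z$. This forces $\beta/4\le\eta\le2/c_1$ for large $z$. But
$$\eta=a(\log z)^\kappa+\frac b{1-\kappa}\log z$$
tends to $0$ or to $\pm\infty$, a contradiction. $\square$

We can also decide for each individual utility function whether a bound exists.

**Proposition 1** *Let $R$ lie between two positive constants. The least $C\in(0,\infty]$ such that $R_U\le C$ in all complete models is given by*
$$\frac1C=\max_{a,b\in\mathbb R}\ \inf_{z\in D}\big(2\eta-R\eta^2\big)(z),\qquad\eta:=\frac{a+bu}{\ell u'}.$$
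*It is finite if and only if some $(a+bu)/(\ell u')$ lies between two positive constants. In particular, $C=\infty$ if $D=(0,\infty)$ and $u$ is bounded.*

*Proof* By Theorem 1, $1/C=\inf_x\hat\tau(x)/\ell(x)$. Since $\hat t$ is positively homogeneous and $\ell$ is affine, this is the infimum of $\hat t$ over all finitely supported $\mu\ge0$ with $\int\ell\,d\mu=1$. Lemma 3 gives the formula.

If $2\eta-R\eta^2\ge1/C>0$, then $1/(2C)\le\eta\le2/R$. Conversely, if $\eta$ lies between two positive constants, then a small multiple of $\eta$ makes the infimum positive.

If $u$ is bounded on $(0,\infty)$, then $\int h\,dz/z<\infty$, so $h$ has lower limit $0$ at both ends. For $\eta$ to be bounded, $a+bu$ would have to vanish at both ends. This forces $a=b=0$. $\square$

## 5 Value Functions in an Incomplete Market Model

If $u$ is HARA, then scaling or translating claims shows that every value function has the form $a+bu$. For every other utility function, the coin toss (9) can produce a kink if bets on the coin are not traded.

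**Theorem 3** *Suppose that $u$ is not HARA, and let $x\in D$ and $0<\varepsilon<\frac12$. There is a finite two-period market, with priors of the form (9), whose value function is not differentiable at $x$.*

*Proof* Consider the convex set
$$\Gamma:=\Big\{\Big(\int\frac1{u'}\,d\mu,\ \int\frac u{u'}\,d\mu\Big):\ \mu\in M(x)\Big\}\subset\mathbb R^2.$$
Suppose that $\Gamma$ lies in a line. Then some nonzero $\xi=(a+bu)/u'$ satisfies $\int\xi\,d\mu=\xi(x)$ for all $\mu\in M(x)$. Testing with two-point measures shows that $\xi$ is affine. Differentiating $\xi u'=a+bu$ gives $\xi=(\xi'-b)T$. The constant $\xi'-b$ is nonzero because $\xi\not\equiv0$. So $T$ is affine, contrary to the assumption.

Hence $\Gamma$ has interior points, and it contains two distinct points on one ray from the origin. By (4), there are finite classical models $(P_i,Q_i)$ with
$$U_0(x)=U_1(x),\qquad U_0'(x)\ne U_1'(x).$$

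Let the coin be revealed in the first period, during which all prices are constant. In the second period, let the market in branch $i$ be complete with martingale measure $P_i$. The equivalent martingale measures are $pP_0+(1-p)P_1$ with $0<p<1$. Thus $\pi(X)=\max_iE_{P_i}X$, and the claim can be optimized separately in each branch. Therefore
$$U=\min_{|q-1/2|\le\varepsilon}\big(qU_0+(1-q)U_1\big)=\tfrac12(U_0+U_1)-\varepsilon|U_0-U_1|.$$
This function has a kink at $x$. $\square$

What is inherited in general? Consider inequalities for a function $W$ of the form
$$W\Big(\alpha_0+\sum_{i=1}^n\alpha_iz_i\Big)\ge\beta_0+\sum_{i=1}^n\beta_iW(z_i)\qquad\text{for all }z\in D^n.\tag{12}$$
Here $n\ge0$, $\alpha_0,\beta_0\in\mathbb R$, and $\alpha_i,\beta_i\ge0$ for $i\ge1$. The argument on the left must lie in $D$ for all $z\in D^n$. Concavity, the bound $W\ge u$, and growth conditions such as $W(sz)\ge s^\gamma W(z)$ can all be expressed in this way.

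**Theorem 4** *A function $W:D\to\mathbb R$ lies in the pointwise closure of the value functions of $u$ if and only if it satisfies every inequality (12) that $u$ satisfies. Finite one-period markets suffice for the approximation.*

**Remark 4** The statement and the construction are modelled on the correspondence between relations and the operations preserving them in universal algebra; see Geiger [4].

*Proof* Suppose that $u$ satisfies (12). Let $X_i\in\mathcal X$ with $\pi(X_i)\le z_i$. Then $X:=\alpha_0+\sum\alpha_iX_i$ lies in $\mathcal X$, and
$$\pi(X)\le\alpha_0+\sum\alpha_iz_i,\qquad\rho(u(X))\ge\beta_0+\sum\beta_i\,\rho(u(X_i)).$$
So every value function satisfies (12), and so does every pointwise limit.

Conversely, let $W$ satisfy all inequalities (12) that hold for $u$. Fix $x=(x_1,\dots,x_n)\in D^n$ and $\delta>0$, and put $w_i:=W(x_i)-\delta$.

*First step.* We have $W\le m:=\sup u$. Indeed, if $m<\infty$, then $u$ and hence $W$ satisfies
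$$W(x_1)\ge u(x_1)+\beta\,(W(z)-m)$$
for all $\beta\ge0$. So there is $z^+\in D^n$ with $u(z_i^+)>w_i$ for all $i$.

Choose finite sets $\Omega_1\subset\Omega_2\subset\dots$ with dense union in $D^n$, such that $z^+\in\Omega_1$ and $x$ is interior to the convex hull of $\Omega_1$. On $\Omega_k$, consider $n$ assets with prices $x_i$ and payoffs $z_i$. Let $\mathcal P_k$ be the set of strictly positive martingale measures. Let $\mathcal Q_k$ be the set of strictly positive $Q$ with $E_Qu(z_i)\ge w_i$ for all $i$. Both sets are nonempty. Buying asset $j$ shows that the value function satisfies $U_k(x_j)\ge W(x_j)-\delta$.

*Second step.* We claim that $U_k(x_j)\le y:=W(x_j)+\delta$ for all large $k$. Otherwise, for infinitely many $k$, there is a claim with $\pi(X)\le x_j$ and $\rho(u(X))\ge y$. Linear programming duality gives $\alpha\in\mathbb R^n$ and $\beta\in\mathbb R_+^n$, depending on $k$, with
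$$X\le x_j+\alpha\cdot(z-x),\qquad u(X)\ge y+\sum_i\beta_i(u(z_i)-w_i).$$
Hence, on $\Omega_k$,
$$u\big(x_j+\alpha\cdot(z-x)\big)\ge y+\sum_i\beta_i\big(u(z_i)-w_i\big).\tag{13}$$

These vectors are bounded in $k$. To see this, use $u(s)\le v(\lambda)+\lambda s$ in (13). Do so first at $z^+$ with $\lambda=1$, and then with general $\lambda$ at a point of $\Omega_1$ that minimizes $\alpha\cdot(z-x)$. This gives
$$c|\beta|\le A_1+C|\alpha|,\qquad\lambda c|\alpha|\le A_\lambda+C|\beta|,$$
where $c,C>0$ are independent of $k$ and $\lambda$, and $A_\lambda$ is independent of $k$. Taking $\lambda=2C^2/c^2$ proves boundedness.

Pass to a limit point $(\alpha,\beta)$. The affine function $x_j+\alpha\cdot(z-x)$ maps the open set $D^n$ into $\overline D$. It is either constant or an open map, so it takes its values in $D$. By continuity, (13) holds on all of $D^n$. Letting $z_i\to\infty$ shows that $\alpha_i\ge0$, since the right-hand side stays bounded from below.

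Thus (13) is of the form (12), and it also holds for $W$. At $z=x$ it gives $W(x_j)\ge y+\delta\sum\beta_i>W(x_j)$, a contradiction.

So $|U_k(x_j)-W(x_j)|\le\delta$ for all $j$ and all large $k$. The set $\mathcal Q_k$ can be made compact as in Lemma 1. $\square$

## 6 An Example

The growth of risk aversion can be computed explicitly in a Black–Scholes market. Define $u$ on $(0,\infty)$ by
$$z=\frac1y+\frac1{y^2},\qquad u(z)=-\log y+\frac2y\qquad(y>0).$$
Then $u'(z)=y$ and $R(z)=(y+1)/(y+2)\in(\frac12,1)$.

A coin decides whether the stock has drift zero or a given positive drift. It is revealed before the stock is traded. Bets on the coin are available beforehand, so the market is complete. The priors are given by (9).

In the branch without drift, $U_0=u$. At $x_0=2$ we have $U_0(x_0)=2$, $\lambda_0=1$, $h_0=2$ and $k_0=3$.

In the other branch, let $\gamma$ be the squared market price of risk times the horizon. The density $Z=dP_1/dQ_1$ satisfies $E_{Q_1}[-\log Z]=\gamma/2$ and $E_{Q_1}[1/Z]=\exp(\gamma)$. By Remark 1 we may use the unbounded optimal claim $(u')^{-1}(\lambda_1Z)$. With $s:=\exp(\gamma)/\lambda_1$, it gives
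$$x_1=\frac{1+s}{\lambda_1},\qquad U_1(x_1)=\log s+2s-\frac\gamma2,\qquad h_1=1+s,\qquad k_1=1+2s.$$

Choose $s$ with $\log s+2s=2+\gamma/2$, and price the coin as in Lemma 4. At the wealth $x=(3+s)/(1+\lambda_1)$, formula (10) becomes
$$R_U(x)=\frac{(s+2)(s+3)}{6(2s+1)}.$$
This exceeds $1$ for $s>7$, and it is asymptotic to $\gamma/48$ as $\gamma\to\infty$. Here both $x$ and the price of the coin depend on $\gamma$. Under any single one of the priors, the relative risk aversion of the value function stays in $[\frac12,1]$.

## 7 Expenditure Functions

Theorems 2 and 3 show that more is inherited in complete markets than in general. To describe it, we use the expenditure minimization problem of [6]. Let $J:=(-\infty,\sup u)$. The *expenditure function* of a complete model is
$$e(w):=\inf\{E_PX:\ X\in\mathcal X,\ \rho(u(X))\ge w\},\qquad w\in J.$$
It is the generalized inverse of $U$, and we consider models in which it is finite. In the model with one state it equals
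$$g(w):=\inf\{z\in D:u(z)\ge w\}.$$
The function $g$ is convex and nondecreasing, and $g(w)\ge(w-v(\lambda))/\lambda$ for all $\lambda>0$. Substituting $Y=u(X)$, and conversely $X=g(Y)+\delta$, gives
$$e(w)=\inf\{E_Pg(Y):\ \rho(Y)\ge w\},\tag{14}$$
where $Y$ takes its values in a compact subset of $J$.

Since prices are now linear, inequalities may have several terms on both sides:
$$\sum_{j=1}^r\gamma_jF\Big(\beta_{j0}+\sum_{i=1}^n\beta_{ji}y_i\Big)\le\alpha_0+\sum_{i=1}^n\alpha_iF(y_i)\qquad\text{for all }y\in J^n.\tag{15}$$
Here $\alpha_0$ and the $\beta_{j0}$ are real, all other coefficients are nonnegative, and all arguments must lie in $J$. These inequalities are analogous to the weighted polymorphisms of Cohen et al. [2].

**Theorem 5** *A function $F:J\to\mathbb R$ lies in the pointwise closure of the expenditure functions of complete models if and only if it satisfies every inequality (15) that $g$ satisfies.*

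*Proof* Suppose that $g$ satisfies (15), and let $\rho(Y_i)\ge y_i$. Then
$$\rho\Big(\beta_{j0}+\sum_i\beta_{ji}Y_i\Big)\ge\beta_{j0}+\sum_i\beta_{ji}y_i.$$
Apply (15) for $g$ to $(Y_1,\dots,Y_n)$, take expectations under $P$, and use (14). This shows that $e$ satisfies (15), and so does every pointwise limit.

Conversely, fix $w\in J^n$ and $\delta>0$, and put $x_i:=F(w_i)+\delta$.

*First step.* A constant lower bound is of the form (15), so $F\ge\inf g$. Hence there are $y^-,y^+\in J^n$ with $g(y_i^-)<x_i$ and $y_i^+>w_i$ for all $i$. Choose increasing finite sets $\Omega_k$ that contain $y^\pm$ and have dense union in $J^n$.

Let $\mathcal Q_k$ be the set of strictly positive $Q$ on $\Omega_k$ with $E_Qy_i\ge w_i$ for all $i$. It is nonempty. Let $\Pi_k$ be the polytope of all probability measures $P$ on $\Omega_k$ with $E_Pg(y_i)\le x_i$ for all $i$. It contains a strictly positive measure. For $P\in\Pi_k$, put
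$$e_j(P):=\inf_\beta E_P\,g\big(w_j+\beta\cdot(y-w)\big),$$
where $\beta$ ranges over the vectors in $\mathbb R_+^n$ that keep the argument in $J$ on $\Omega_k$. The $j$-th unit vector gives $e_j(P)\le F(w_j)+\delta$.

For strictly positive $P$, linear programming duality and (14) show that $e_j(P)$ is the expenditure at $w_j$ in the model $(\{P\},\mathcal Q_k)$, which is finite. Moreover, $e_j$ is concave in $P$. It therefore suffices to find $k$ and $P\in\Pi_k$ with
$$e_j(P)\ge F(w_j)-\delta\qquad\text{for all }j.$$
Mixing $P$ with a small amount of a strictly positive member of $\Pi_k$ then gives a model whose expenditure function is within $2\delta$ of $F$ at every $w_j$.

*Second step.* Suppose that no such $k$ and $P$ exist, and fix $k$. The open sets
$$\{P:\ E_Pg(w_j+\beta\cdot(y-w))<F(w_j)-\delta\},$$
indexed by $j$ and $\beta$, cover $\Pi_k$. Take a finite subcover and apply the minimax theorem. By convexity of $g$, we may merge terms with the same $j$. We obtain weights $\gamma_j\ge0$ with sum $1$ and vectors $\beta_j\in\mathbb R_+^n$ such that
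$$G(y):=\sum_j\gamma_j\Big(g\big(w_j+\beta_j\cdot(y-w)\big)-F(w_j)\Big)$$
satisfies $E_PG\le-\delta$ for all $P\in\Pi_k$. Linear programming duality gives $\alpha\in\mathbb R_+^n$ with
$$G(y)\le-\delta+\sum_i\alpha_i\big(g(y_i)-x_i\big)\qquad\text{on }\Omega_k.\tag{16}$$

Put $b:=\sum_j\gamma_j\beta_j$. The affine lower bounds on $g$ give $G(y)\ge b\cdot(y-w)/\lambda-A_\lambda$, with $A_\lambda$ independent of $k$. Evaluating (16) at $y^+$ with $\lambda=1$, and at $y^-$ with general $\lambda$, yields
$$c|b|\le A_1+C|\alpha|,\qquad c|\alpha|\le A_\lambda+C|b|/\lambda.$$
Here $c,C>0$ are independent of $k$ and $\lambda$. For large $\lambda$ this shows that $\alpha$ and all $\gamma_j\beta_j$ are bounded in $k$.

Pass to a subsequence along which $\alpha$, $\gamma_j$ and $\gamma_j\beta_j$ converge. If $\gamma_j$ has a positive limit, then $\beta_j$ converges. If $\gamma_j\to0$, then the $j$-th term of $G(y)$ has lower limit at least $0$, by the affine lower bounds on $g$ with $\lambda\to\infty$. We drop these terms.

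As in the proof of Theorem 4, the remaining arguments lie in $J$, and the limit of (16) holds on all of $J^n$. It is an inequality of the form (15) for $g$, so it also holds for $F$. At $y=w$ it reads $0\le-\delta-\delta\sum\alpha_i$, a contradiction. $\square$
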